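# Optimal labelling for Markov blanket discovery: when positive-unlabelled data are best

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for finding the Markov blanket of a partially labelled target take the labels as given. Our work asks how a fixed budget of labels should be divided between the classes. For a binary target we derive an exact ceiling on the class probabilities below which every label should go to the minority class. Below it, positive-unlabelled data carry at least as much information about the blanket as any semi-supervised data of the same cost, at every sample size. Above it, they can be exponentially worse. For testing independence no ceiling is needed when the class prior is at most $1/e$, and this constant is sharp. With any number of classes, the labelling with the best guarantee either ignores the class or leaves exactly one class unlabelled. Finally, we determine the necessary sample size, up to a constant factor, for every family of alternatives with bounded likelihood ratios.

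**Keywords:** Markov blanket discovery; Positive unlabelled; Semi supervised; Optimal design; Sample size determination

## 1 Introduction

The Markov Blanket (MB) of a target is the smallest set of features that makes the remaining features irrelevant to it. Algorithms such as IAMB [18] find it through tests of conditional independence. Sechidis & Brown [14] extended these tests to *positive-unlabelled* (PU) and *semi-supervised* data, where the chance that an example is labelled depends on its class. They measured the loss of power with a *correction factor*, and used it to decide whether unlabelled examples are better treated as positive or as negative.

That decision is taken after the labels have been collected. When confirmed cases and confirmed controls come from separate sources, there is an earlier decision: *how many labels of each class should we collect?* One might expect that it is always wise to have some of each. We show that it often is not, and we determine exactly when.

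Section 4 treats a binary target with prior $\pi\le 1/2$, when a fraction $b<\pi$ of the examples can be labelled. Labelling only positives is optimal, for all models and sample sizes at once, as long as

$$p(y^+|\mathbf x)\le h^*:=\frac{1-\pi-b}{1-2b}\quad\text{for all }\mathbf x, \tag{1}$$

and $h^*$ cannot be increased. Section 5 allows more classes and other forms of prior knowledge. Section 6 determines how many examples a labelling needs, by proving a general converse to the second-moment lower bound of minimax testing. The longer proofs are in Appendix A.

Ahead of the background (Sections 2 and 3), Table 1 illustrates the question with sizes taken from the experiments of [14]. For a marginal test ($t=0.21$), 200 positive labels are worth about twice as much as a balanced set, and four times as much as a random set. The first row remains the best until $t$ reaches $h^*=0.8625$.

Table 1: Correction factors for 200 labels among 2000 examples, with $\pi=0.21$, in a stratum where the positive class has probability $t$. The values follow from Theorem 1. Larger is better.

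| Positive / negative labels | $t=0.21$ | $t=0.50$ | $t=0.85$ | $t=0.95$ |
|---|---|---|---|---|
| 200 / 0 (PU) | **0.418** | **0.313** | **0.120** | 0.043 |
| 158 / 42 (inverted class ratio) | 0.325 | 0.240 | 0.102 | 0.053 |
| 100 / 100 (balanced) | 0.207 | 0.160 | 0.094 | 0.074 |
| 42 / 158 (random) | 0.100 | 0.100 | 0.100 | 0.100 |
| 0 / 200 | 0.030 | 0.068 | 0.110 | **0.121** |

## 2 Background: Markov blanket

### 2.1 The discovery problem

The features $\mathbf X=X_1\dots X_d$ are categorical, with no restriction on their number or on the sizes of their alphabets. Except in Section 5 the target $Y$ is binary, and $\eta(\mathbf x)=p(y^+|\mathbf x)$ is its *posterior*. When $p(\mathbf x)>0$ everywhere, the minimal blanket $\mathbf X_{\rm MB}$ is unique and consists of the features on which $\eta$ depends.

A *model* $\mathcal M$ is any set of such distributions with $p(y^+)=\pi$, for example a class of Bayesian networks. Its *discovery error* is the worst-case probability over $\mathcal M$ of returning a wrong blanket, minimised over all randomised procedures.

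Priors over distributions will always be finitely supported, and the law of a dataset under a prior is called a *mixture*. The randomised procedures form a compact convex set, so the minimax theorem has two consequences. The discovery error is the supremum of the Bayes errors. Also, for testing one family against another, the smallest sum of the worst-case Type I and Type II errors is the supremum of $1-\mathrm{TV}$ over pairs of mixtures, where TV is the total variation distance.

### 2.2 Measuring dependence

We use the power divergences of Cressie & Read [3]. For $0<\gamma\le2$ let

$$D_\gamma(P\|Q)=\sum_\omega Q(\omega)\,\phi_\gamma\!\left(\frac{P(\omega)}{Q(\omega)}\right),\qquad \phi_\gamma(r)=\frac{r^\gamma-1-\gamma(r-1)}{\gamma(\gamma-1)},$$

with the usual limits at $\gamma=1$ and at $Q(\omega)=0$. Thus $D_1$ is the Kullback–Leibler divergence, which underlies mutual information and the $G$-test. Furthermore $2D_2$ is Pearson's $\chi^2$, and $1-D_{1/2}/4$ is the affinity $\sum\sqrt{PQ}$.

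Each $D_\gamma$ is jointly convex and satisfies the chain rule

$$D_\gamma(P_{UV}\|Q_{UV})=D_\gamma(P_U\|Q_U)+\sum_u P(u)^\gamma Q(u)^{1-\gamma}D_\gamma(P_{V|u}\|Q_{V|u}), \tag{2}$$

where the sum is over those $u$ with $P(u)Q(u)>0$.

## 3 Background: Partially-labelled data

### 3.1 Labellings and budgets

As in [5, 14], being labelled is independent of the features given the class. A *labelling* $c=(c_+,c_-)$ reveals the class of a positive example with probability $c_+$ and that of a negative example with probability $c_-$. We observe $\mathbf X$ and $W\in\{+,-,?\}$. When the positive class has probability $t$, we write $W^c_t$ for the law of $W$.

The *cost* of $c$ is the labelled fraction $\pi c_++(1-\pi)c_-$. As in the power analysis of [14], both $\pi$ and $c$ are known. For a binary target we fix $0<b<\pi\le1/2$. The labellings of cost $b$ then form a segment with endpoints

$$c^P=\Big(\frac b\pi,\,0\Big),\qquad c^N=\Big(0,\,\frac b{1-\pi}\Big).$$

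The first produces PU data, while $(b,b)$ is the traditional semi-supervised scenario. More generally, a *scheme* may choose a new labelling of cost $b$ for each example, as a function of the data seen so far.

### 3.2 Earlier approaches

Sechidis et al. [16] derived the PU correction factor for the unconditional $G$-test and used it to determine the number of positive labels. The later works [14, 15] compare two surrogate variables on a given dataset. Niu et al. [11] showed that, with enough unlabelled data, upper bounds on classification error can favour one-class labels over two-class labels. Sampling by class is also a classical subject in parametric estimation [8]. To our knowledge, none of this work proves that a labelling is optimal against all other labellings and procedures at a finite sample size.

We borrow two ideas from information theory. The proof of Lemma 1 adapts the tensorisation argument for "less noisy" channels [7, 10, 12]. The constant $1/e$ appears in the theorem of Majani & Rumsey [9] on binary-input channels, which corresponds to our Theorem 3 with $\gamma=1$, one example and a vanishing budget.

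Optimal sample sizes for conditional independence are known for particular families of alternatives, defined by total variation [1] or by mutual information [17]. For general families the standard lower bound is Ingster's second-moment method [6], and matching tests are found case by case. Polyanskiy & Wu [13] proved a general converse to the two-point method for estimating linear functionals. We know of no earlier converse of the kind given in Section 6.

## 4 Optimal labelling of a binary target

We first compare labellings on a single example, and then transfer the comparison to whole datasets. We write $o(t)=t/(1-t)$ for the odds.

### 4.1 The correction factor of an arbitrary labelling

The following theorem shows that positive and negative labels contribute additively on the odds scale.

**Theorem 1 (Correction factor of a labelling).**
*Define $\kappa_c(t)$ by*

$$o(\kappa_c(t))=(1-t)\,o(c_+)+t\,o(c_-), \tag{3}$$

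*and let $J_c(t)=\kappa_c(t)/(t(1-t))$. For $s\in[0,1]$ and $t\in(0,1)$,*

$$2D_2(W^c_s\|W^c_t)=(s-t)^2J_c(t),\qquad D_1(W^c_s\|W^c_t)=\int_s^t(v-s)J_c(v)\,dv. \tag{4}$$

*Proof.* Since $W^c_t$ is affine in $t$, (4) holds with $J_c$ equal to the Fisher information of this family. The second identity follows by differentiating in $t$.

Put $a_\pm=1-c_\pm$ and $m=a_+t+a_-(1-t)$. The Fisher information is $c_+/t+c_-/(1-t)+(a_+-a_-)^2/m$. By the identity

$$\big(a_+(1-t)+a_-t\big)\,m=(a_+-a_-)^2t(1-t)+a_+a_-,$$

its product with $t(1-t)$ is $\kappa=1-a_+a_-/m$. Hence $1/(1-\kappa)=(1-t)/a_++t/a_-$, which is (3). ∎

Fully labelled data satisfy (4) with $\kappa=1$. At $t=\pi$, setting $c_-=0$ or $c_+=0$ recovers the factors $\kappa_P$ and $\kappa_N$ of [14]. In a conditional test, however, (4) shows that a weak effect in stratum $\mathbf z$ is multiplied by $\kappa_c(p(y^+|\mathbf z))$. So Theorems 3 and 6 of [14], which use the overall prior, need this adjustment when $p(y^+|\mathbf z)$ varies with $\mathbf z$.

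**Corollary 1 (Best labelling in a stratum).**
*If $t\le h^*$, then $\kappa_{c^P}(t)\ge\kappa_c(t)$ for every $c$ of cost $b$. If $t>h^*$, then $\kappa_{c^N}(t)>\kappa_{c^P}(t)$.*

*Proof.* The right side of (3) is convex in $c$, so it is largest at $c^P$ or $c^N$. Its values there are $(1-t)b/(\pi-b)$ and $tb/(1-\pi-b)$, and these cross at $t=h^*$. ∎

Note that $1-\pi\le h^*<1$. The rarer the positive class, the weaker the assumption (1).

### 4.2 Optimality of PU data for Markov blanket discovery

When the distribution is unknown, the examples in a mixture are dependent and their information does not add up. The next lemma overcomes this. It holds for any number of classes.

**Lemma 1 (From one example to a dataset).**
*Let $\mathcal T_1,\mathcal T_0$ be convex sets of class probabilities, and let $c^*$ be a labelling such that*

$$D_\gamma(W^c_s\|W^c_t)\le D_\gamma(W^{c^*}_s\|W^{c^*}_t)\qquad(s\in\mathcal T_1,\ t\in\mathcal T_0)$$

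*for every $c$ that a given scheme may use. For $j=0,1$, let $\mu_j$ be a prior over distributions whose posteriors take values in $\mathcal T_j$. Then, for every sample size $N$, the divergence $D_\gamma$ of the $\mu_1$-mixture from the $\mu_0$-mixture is at least as large under $c^*$ as under the scheme.*

*Proof.* Let experiment $k$ follow the scheme for the first $k$ examples and use $c^*$ afterwards. Let $U$ be the whole dataset except $W_k$. Under either prior, $U$ has the same law in experiments $k$ and $k-1$, and it determines the labelling that the scheme chooses at step $k$.

Given $U$ and the true distribution, $Y_k$ has class probability $\eta(\mathbf X_k)$. Given $U$ alone, its class probability under $\mu_j$ is an average of such values. This average lies in $\mathcal T_j$ and is the same in both experiments. By (2), passing from experiment $k$ to experiment $k-1$ cannot decrease the divergence. Apply this for $k=N,\dots,1$. ∎

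We can now state the main result.

**Theorem 2 (Optimality of PU labelling).**
*Suppose that every distribution in $\mathcal M$ satisfies (1). Then:*

*(a) For every distribution in $\mathcal M$, feature $X$ and feature set $\mathbf Z$, the labelling $c^P$ maximises $I(X;W|\mathbf Z)$ among labellings of cost $b$.*

*(b) For every prior on $\mathcal M$ and every $N$, it maximises the mutual information between $\mathbf X_{\rm MB}$ and the dataset among all schemes.*

*(c) If some scheme has discovery error $e$ with $N$ examples, then $c^P$ has discovery error at most $2e-e^2$ with the same $N$.*

*Conversely, for every $h>h^*$ there is a model with $\eta\le h$ for which the ratio of the discovery errors of $c^P$ and $c^N$ grows exponentially with $N$.*

Part (a) says that one labelling gives the largest effect size to every test that IAMB might perform. Part (c) loses nothing in sample size, and its bound does not depend on the number of features. Therefore PU data attain the best error exponent. They also recover the blanket consistently along any sequence of models satisfying (1) for which some scheme does.

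### 4.3 Testing independence without a ceiling

Now let the null hypothesis be that the blanket is empty, so that $\eta\equiv\pi$. The alternatives are unrestricted, and the target may even be a deterministic function of the features. The feature distribution may be unknown under both hypotheses.

**Theorem 3 (Threshold on the class prior).**
*Let $\pi_\gamma=\gamma^{1/(1-\gamma)}$, so that $\pi_{1/2}=1/4$, $\pi_1=1/e$ and $\pi_2=1/2$. The following are equivalent:*

*(i) $\pi\le\pi_\gamma$.*

*(ii) For every budget $b<\pi$, feature space and sample size, and all priors over the alternatives and over the null, $c^P$ maximises among all schemes the divergence $D_\gamma$ of the alternative mixture from the null mixture.*

With $\gamma=1$, PU labelling maximises the expected log Bayes factor in favour of a true dependence whenever $\pi\le1/e$. With $\gamma=1/2$ we obtain a statement about errors.

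**Corollary 2 (Errors of independence tests).**
*Let $\pi\le1/4$, and fix any null family with $\eta\equiv\pi$ and any family of alternatives. If some scheme admits a test whose two worst-case errors sum to $\varepsilon$, then $c^P$ admits a test on the same number of examples whose errors sum to at most $\sqrt{2\varepsilon}$.*

*Proof.* The affinity of two laws lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$. So under the scheme every pair of mixtures has affinity at most $\sqrt{2\varepsilon}$. By Theorem 3 the same holds under $c^P$. Apply the minimax theorem. ∎

## 5 Optimal labelling of a multi-class target

When no labelling is best for every distribution, we can look for the one with the best guarantee. Let $Y$ have $K\ge2$ classes with prior vector $\boldsymbol\pi$. A labelling is now a vector $c\in[0,1]^K$ with $\sum_y\pi_yc_y\le b$. We assume $0<b<1-\max_y\pi_y$, since a larger budget allows us to recover every label. In particular, at least two classes have $c_y<1$.

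### 5.1 The guaranteed correction factor

Our prior knowledge is a relatively open convex set $\mathcal T$ of strictly positive probability vectors, which contains $\boldsymbol\pi$ and every posterior $p(\cdot|\mathbf x)$. Define

$$\underline\kappa(c)=\inf\frac{I(X;W|\mathbf Z)}{I(X;Y|\mathbf Z)},$$

where the infimum is over all distributions consistent with this knowledge for which the denominator is positive. The effects may be of any size.

**Theorem 4 (Guaranteed correction factor).**
*With the conventions $o(1)=\infty$ and $\infty\cdot0=0$,*

$$o(\underline\kappa(c))=\inf_{t\in\mathcal T}\ \inf_{u\ne0,\ \sum_yu_y=0}\ \frac{\sum_yo(c_y)\,u_y^2/t_y}{\sum_yu_y^2/t_y}. \tag{5}$$

*Moreover, for models with posteriors in $\mathcal T$, the labelling $c$ is at least as good as labelling a random fraction $\underline\kappa(c)$ of the examples, in the sense of Theorem 2(b) and (c).*

### 5.2 Incorporating prior knowledge in the choice of labelling

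Whatever the prior knowledge, it is never optimal to label all the classes at unequal rates.

**Theorem 5 (Random labelling or one unlabelled class).**
*A labelling that maximises $\underline\kappa$ exists. Every maximiser either equals $(b,\dots,b)$ or has $c_y=0$ for exactly one class.*

*Proof.* As an infimum of continuous functions, $\underline\kappa$ attains its maximum on the compact set of labellings. Let $c$ be a maximiser and $k=\underline\kappa(c)$. Comparison with $(b,\dots,b)$ gives $k\ge b$, and (5) gives $k<1$.

If two classes had rate zero, a vector $u$ supported on them would give $k=0$. So it remains to exclude the case that all rates are positive and $c\ne(b,\dots,b)$.

In that case some $c_y$ is below $b\le k$. Put $\delta_y=o(c_y)-o(k)$. For $s$ near 1, define $c(s)$ by

$$o(c_y(s))=o(k)+s\,\delta_y,$$

keeping any rate equal to 1 fixed. By (5), $\sum_y\delta_yu_y^2/t_y\ge0$ for all admissible $t$ and $u$. Hence $\underline\kappa(c(s))\ge k$.

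The map $o\mapsto o/(1+o)$ is strictly concave and some finite $\delta_y$ is non-zero, so the cost of $c(s)$ is strictly concave in $s$. Some $c(s)$ is therefore strictly cheaper than $c$. Adding a small constant to all its odds keeps it within the budget and, by (5), raises its guarantee above $k$. This is a contradiction. ∎

For the natural extension of assumption (1), the optimum is explicit.

**Corollary 3 (A background class).**
*Let $\mathcal T$ consist of the positive probability vectors with $t_1>1-h$, where $1-\pi_1<h<1$. If $h\le\pi_1/(1-b)$, it is optimal to leave class 1 unlabelled and to label every other class at rate $b/(1-\pi_1)$. If $h\ge\pi_1/(1-b)$, random labelling is optimal.*

*Proof.* If $c_j=0$, a vector $u$ supported on $\{j,y\}$ gives the ratio $o(c_y)\,t_j/(t_j+t_y)$ in (5).

For $j\ne1$, choose $y\ne j$ with $c_y<1$ and let $t_j\to0$ with $t_y$ bounded below. This gives $\underline\kappa(c)=0$. For $j=1$, choose $y\ne1$ with $c_y\le r:=b/(1-\pi_1)$ and let $(t_1,t_y)\to(1-h,h)$. This gives $o(\underline\kappa(c))\le(1-h)\,o(r)$.

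The stated labelling attains this bound, because the Cauchy–Schwarz inequality gives $u_1^2\le(1-t_1)\sum_{y\ne1}u_y^2/t_y$. By Theorem 5 it remains to compare with random labelling, and $(1-h)\,o(r)\ge o(b)$ holds exactly when $h\le\pi_1/(1-b)$. ∎

## 6 Sample size determination — How many examples a labelling needs

We return to a binary target. Classical power analysis fixes one effect and one contingency table. In blanket discovery the effect may involve an unknown subset of many features, so we need an analysis for an arbitrary *family* of effects.

Suppose that unlabelled data are abundant, so that $p(\mathbf x)$ is known. The null hypothesis is a known posterior $\eta_0$ with values in $(0,1)$. This is $\pi$ for a test of independence, and $p(y^+|\mathbf z)$ for a conditional test with known stratum priors. Let $\mathcal F$ be any family of alternative posteriors satisfying

$$\eta\le B\eta_0\quad\text{and}\quad1-\eta\le B(1-\eta_0).$$

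For a test of independence this always holds with $B=1/\pi$. Define

$$\Gamma_c(\eta,\eta')=\mathbb E_{\mathbf X}\!\left[\kappa_c(\eta_0)\frac{(\eta-\eta_0)(\eta'-\eta_0)}{\eta_0(1-\eta_0)}\right],\qquad \Lambda_c(n)=\inf_\mu\ \mathbb E\big[(1+\Gamma_c(\eta,\eta'))^n\big],$$

where $\eta,\eta'$ are drawn independently from a prior $\mu$ on $\mathcal F$. For a single alternative, $n\Gamma_c(\eta,\eta)$ is Pearson's non-centrality parameter.

**Theorem 6 (Sample size for any family of alternatives).**
*Let $0<\alpha\le\beta\le1/4$. Let $N_c$ be the smallest sample size at which the labelling $c$ admits a test of level $\alpha$ with power at least $1-\beta$ throughout $\mathcal F$. Let $n_c$ be the smallest $n$ with $\Lambda_c(n)\ge(1-\beta)^2/\alpha$. Then*

$$n_c\le N_c\le4\lceil2B+3\rceil\,n_c.$$

The left inequality is the second-moment bound [6], and the right inequality is the new part. A large second moment can be caused by rare events, so it does not by itself provide a powerful test. We construct one by adding variance terms to the square of the natural statistic. The proof uses only the bound on the likelihood ratio, and so it applies to every simple null hypothesis on a finite space.

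The theorem also covers the priors that Corollary 2 leaves out.

**Corollary 4 (The minority class always suffices).**
*For a test of independence with known $p(\mathbf x)$ and $\alpha=\beta\le1/4$, we have $N_{c^P}\le44\,N_c$ for every $\pi\le1/2$, every family $\mathcal F$ and every labelling $c$ of cost $b$.*

*Proof.* Let $\pi\ge1/4$, so that we may take $B=4$. By Corollary 1, $\Gamma_{c^P}=\lambda\Gamma_c$ with $\lambda\ge1$. Powers of a positive semidefinite kernel are positive semidefinite, so $\mathbb E\,\Gamma_c^j\ge0$ for all $j$ and all priors. The binomial expansion gives $\Lambda_{c^P}\ge\Lambda_c$. Hence $N_{c^P}\le44n_{c^P}\le44n_c\le44N_c$.

Let $\pi<1/4$, and put $q=4\alpha(1-\alpha)\le3/4$. By the Chernoff bound, a majority vote of 41 independent runs of the test for $c$ has both errors at most $q^{20}$. Corollary 2 then gives a PU test whose errors sum to at most $2q^{10}\le8\alpha(3/4)^9<\alpha$. ∎

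## 7 Conclusions and future work

Positive-unlabelled data are usually regarded as a restricted form of semi-supervised data. We proved that, at equal cost, they are the most informative data for blanket discovery up to the exact ceiling $h^*$. For independence tests with known feature distribution, they are always optimal up to an absolute constant. With any number of classes, the labelling with the best guarantee is either random or omits one class entirely. We also extended sample size determination from a single effect to arbitrary families with bounded likelihood ratios.

Our results assume a known class prior and the same cost for every label. They concern the best possible procedures, and we make no claim about running time. One future direction is to choose the labelling when the prior is known only approximately. Another is to extend Theorem 6 to conditional tests with unknown stratum priors.

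## A Proofs

### A.1 Proof of Theorem 2

By (4) and Corollary 1, for $\gamma\in\{1,2\}$ and every $c$ of cost $b$,

$$D_\gamma(W^c_s\|W^c_t)\le D_\gamma(W^{c^P}_s\|W^{c^P}_t)\qquad(s,t\in[0,h^*]). \tag{6}$$

The case $t=0$ is not covered by (4), but there either $s=0$ and both sides vanish, or the right side is infinite.

**Part (a).** The quantity $I(X;W|\mathbf Z)$ is the expectation of $D_1(W^c_s\|W^c_t)$ with $s=p(y^+|X,\mathbf Z)$ and $t=p(y^+|\mathbf Z)$. Both are averages of $\eta$, so (6) applies.

**Parts (b) and (c).** Fix a prior, and let $\mu(v)$ be the probability that $\mathbf X_{\rm MB}=v$. Let $M$ be the mixture law of the dataset $\mathcal D$, and $M_v$ its law given $\mathbf X_{\rm MB}=v$. Then

$$I(\mathbf X_{\rm MB};\mathcal D)=\sum_v\mu(v)D_1(M_v\|M),$$

$$C:=\mathbb E\sum_vp(v|\mathcal D)^2=\sum_v\mu(v)^2\big(1+2D_2(M_v\|M)\big).$$

By (6) and Lemma 1 with $\mathcal T_0=\mathcal T_1=[0,h^*]$, the labelling $c^P$ maximises both quantities. This proves (b).

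The Bayes success probability $S=\mathbb E\max_vp(v|\mathcal D)$ satisfies $S^2\le C\le S$. Therefore

$$S_{c^P}\ge C_{c^P}\ge C_{\rm scheme}\ge S_{\rm scheme}^2\ge(1-e)^2.$$

This holds for every prior, so the minimax theorem gives (c).

**Converse.** Choose $t$ with $h^*<t<\min(h,1)$. Let $X$ be uniform on $\{-1,1\}$, and let $Z\in\{0,1\}$ be independent of $X$, with $p(Z=1)=w\in(0,\pi)$. Put $\eta=(\pi-wt)/(1-w)$ on $Z=0$. On $Z=1$, put $\eta=t$ for one distribution and $\eta=t+\epsilon X$ for the other. For small $\epsilon>0$ both have prior $\pi$ and satisfy $\eta\le h$. Their blankets are $\{Z\}$ and $\{X,Z\}$.

The divergence $D_\gamma$ between the two laws of one observed example is $\frac12w\epsilon^2J_c(t)(1+O(\epsilon))$, uniformly in $\gamma\in(0,1)$. Their Chernoff information is therefore

$$\sup_{0<\gamma<1}-\ln\big(1-\gamma(1-\gamma)D_\gamma\big)=\tfrac18w\epsilon^2J_c(t)(1+O(\epsilon)).$$

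By Chernoff's theorem [2], this is the exponential rate at which the discovery error decays with $N$. By Corollary 1 it is strictly larger for $c^N$ than for $c^P$ once $\epsilon$ is small. ∎

### A.2 Proof of Theorem 3

Write $\phi=\phi_\gamma$ and $\theta=o(\pi)\le1$, and define

$$R(u)=\phi(1+u)-\phi(1-\theta u),\qquad-1\le u\le1/\theta.$$

We have $R(0)=R'(0)=0$. The second derivative

$$R''(u)=(1+u)^{\gamma-2}-\theta^2(1-\theta u)^{\gamma-2}$$

is non-increasing, and it is non-negative at 0. So $R$ is convex and non-negative up to some point $u_1\ge0$, and concave afterwards. It follows that $R\ge0$ everywhere if and only if $R(1/\theta)\ge0$. Now

$$R(1/\theta)=\phi(1/\pi)-\phi(0)=\frac{\pi^{-\gamma}-\gamma/\pi}{\gamma(\gamma-1)},$$

which becomes $(\ln(1/\pi)-1)/\pi$ at $\gamma=1$. This is non-negative exactly when $\pi\le\pi_\gamma$.

For $s\in[0,1]$ put $u=s/\pi-1$. An example with class probability $s$ is labelled with probability $b(1+u)$ under $c^P$, and with probability $b(1-\theta u)$ under $c^N$. Hence

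$$D_\gamma(W^{c^P}_s\|W^{c^P}_\pi)-D_\gamma(W^{c^N}_s\|W^{c^N}_\pi)=b\,R(u)+(1-b)\,R(-o(b)u). \tag{7}$$

Both arguments of $R$ lie in $[-1,1/\theta]$, because $o(b)\le\theta\le1$.

If (i) holds, (7) is non-negative. By joint convexity $D_\gamma(W^c_s\|W^c_\pi)$ is convex in $c$, so $c^P$ maximises it among all labellings of cost $b$. Lemma 1 with $\mathcal T_1=[0,1]$ and $\mathcal T_0=\{\pi\}$ gives (ii).

If (i) fails, then at $s=1$ the right side of (7) is $bR(1/\theta)+O(b^2)$, which is negative for small $b$. Fix such a $b$. Take one binary feature, with $p(X=1)=w$ under both hypotheses, and the alternative $\eta(1)=1$, $\eta(0)=(\pi-w)/(1-w)$. The cell $X=1$ contributes a negative multiple of $w$ to the difference between the divergences under $c^P$ and $c^N$. The other cell contributes $O(w^2)$. So (ii) fails for $N=1$ and small $w$. ∎

### A.3 Proof of Theorem 4

Put $a_y=1-c_y$. At $t\in\mathcal T$, in a direction $v$ with $\sum_yv_y=0$, the Fisher informations of $Y$ and of $W$ are

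$$J_t(v)=\sum_y\frac{v_y^2}{t_y},\qquad J^c_t(v)=\sum_y\frac{c_yv_y^2}{t_y}+\frac{(\sum_ya_yv_y)^2}{\sum_ya_yt_y}.$$

As in (4), for $s,t\in\mathcal T$,

$$2D_2(W^c_s\|W^c_t)=J^c_t(s-t),\qquad D_1(W^c_s\|W^c_t)=\int_0^1\lambda\,J^c_{s+\lambda(t-s)}(t-s)\,d\lambda. \tag{8}$$

Let $k^*$ be the infimum of $J^c_t(v)/J_t(v)$ over $t\in\mathcal T$ and $v\neq0$. By (8) and the convexity of $\mathcal T$, we have $\underline\kappa(c)\ge k^*$.

For the reverse inequality, use the construction at the end of A.1. Give the stratum of mass $w$ the posteriors $t\pm\epsilon v$, and give the other stratum the posterior $(\boldsymbol\pi-wt)/(1-w)$. These lie in $\mathcal T$ for small $w$ and $\epsilon$. As $\epsilon\to0$, the ratio of the conditional mutual informations tends to $J^c_t(v)/J_t(v)$. Thus $\underline\kappa(c)=k^*$.

Random labelling at rate $k^*$ has Fisher information $k^*J_t$. So (8), Lemma 1 and the argument for parts (b) and (c) in A.1 prove the last assertion of the theorem.

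It remains to compute $k^*$. For weights $r_y\ge0$ let $Q_r(f)=\min_m\sum_yr_y(f_y-m)^2$. With $f_y=v_y/t_y$, we have

$$J_t(v)=Q_t(f),\qquad J_t(v)-J^c_t(v)=Q_{at}(f),$$

where $at$ is the coordinatewise product. Both forms are unchanged when a constant is added to $f$. So, for $k<1$, the inequality $J^c_t\ge kJ_t$ is equivalent to $Q_{at}\le(1-k)Q_t$ on $\mathbb R^K$.

The conjugate $\sup_f(2u\cdot f-Q_r(f))$ equals $\sum_yu_y^2/r_y$ when $\sum_yu_y=0$, and is infinite otherwise. Conjugation reverses inequalities and is an involution on these forms. The condition is therefore equivalent to

$$\sum_y\frac{u_y^2}{a_yt_y}\ge\frac1{1-k}\sum_y\frac{u_y^2}{t_y}\qquad\text{whenever }\sum_yu_y=0.$$

Substituting $1/a_y=1+o(c_y)$ and $1/(1-k)=1+o(k)$ gives (5). ∎

### A.4 Proof of Theorem 6

We need an inequality for negative moments. Its mixture of observed and expected squares is similar to the one in Delyon's exponential inequality [4].

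**Lemma 2 (A self-normalised inequality).**
*If $\xi_1,\dots,\xi_L$ are independent, finitely valued and have mean zero, then*

$$\mathbb E\left[\frac1{(1+\sum_i\xi_i)^2+\sum_i(\xi_i^2+2\mathbb E\xi_i^2)}\right]\le1.$$

*Proof.* Let $x$ have mean zero and put $m=1+2\mathbb Ex^2$. Then $m+2x+2x^2>0$, and

$$(m+2x+2x^2)(m-2x+2x^2)=(m+2x^2)^2-4x^2\ge m^2.$$

Hence

$$\mathbb E\frac1{m+2x+2x^2}\le\frac{\mathbb E(m-2x+2x^2)}{m^2}=\frac{2m-1}{m^2}\le1. \tag{9}$$

Let $V_j$ be the denominator in the lemma formed from $\xi_1,\dots,\xi_j$, with $V_0=1$. Condition on $\xi_1,\dots,\xi_{j-1}$, and put $a=1+\sum_{i<j}\xi_i$ and $x=a\xi_j/V_{j-1}$. Since $a^2\le V_{j-1}$,

$$V_j=V_{j-1}+2a\xi_j+2\xi_j^2+2\mathbb E\xi_j^2\ge V_{j-1}(1+2x+2x^2+2\mathbb Ex^2).$$

So $V_j>0$, and (9) shows that $1/V_j$ is a supermartingale. ∎

**Notation.** Let $P_0$ be the null law of one observed example, and let $\Omega$ be its support. The law $P_\eta$ under any alternative satisfies $P_\eta\le BP_0$, because this holds before the labels are hidden. Let $\ell_\eta$ be the likelihood ratio of $n$ examples.

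Since $W^c_t$ is affine in $t$ with Fisher information $J_c$, we have $\mathbb E_0[\ell_\eta\ell_{\eta'}]=(1+\Gamma_c(\eta,\eta'))^n$. Thus $\Lambda=\Lambda_c(n)$ is the smallest squared norm, in $L^2(P_0^n)$, on the closed convex hull of the $\ell_\eta$. Let $\ell^*$ attain it.

**Lower bound.** A test $\psi$ with the required level and power satisfies $1-\beta\le\mathbb E_0[\psi\ell^*]\le\sqrt{\alpha\Lambda}$. So $N_c\ge n_c$.

**A statistic with a large mean.** The point of minimum norm satisfies $\mathbb E_0[\ell^*\ell_\eta]\ge\Lambda$ for every $\eta\in\mathcal F$. So $G=\ell^*/\Lambda$ has

$$\mathbb E_0G^2=1/\Lambda,\qquad\mathbb E_\eta G\ge1\quad(\eta\in\mathcal F).$$

We will replace each of the $n$ arguments of $G$ by a block of $L=\lceil2B+3\rceil$ examples.

**One block.** For $g:\Omega\to\mathbb R$, write $Pg$ for its mean under $P$, and put $g_0=g-P_0g$. Given a block $\omega_1,\dots,\omega_L$, let $A$ be the linear map that sends $g$ to the vector with coordinates

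$$\frac1L\sum_ig(\omega_i),\qquad\frac{\sqrt2}{L}\,g_0(\omega_i)\ \ (i\le L),\qquad\sqrt{\frac{2BP_0(\omega)}L}\,g_0(\omega)\ \ (\omega\in\Omega).$$

We apply $A$ coordinatewise to vector-valued $g$. We claim that

$$\mathbb E_0\|Ag\|^2\le P_0\|g\|^2,\qquad\mathbb E_\eta\frac1{\|Ag\|^2}\le\frac1{\|P_\eta g\|^2}\quad\text{if }P_\eta g\ne0. \tag{10}$$

The first inequality holds because its left side equals $\|P_0g\|^2+\frac{3+2B}{L}P_0\|g_0\|^2$.

For the second, projecting $g$ onto the direction of $P_\eta g$ can only decrease $\|Ag\|$. After rescaling, we may assume that $g$ is real and $P_\eta g=1$. Put $\xi_i=(g(\omega_i)-1)/L$. Since $g-1=g_0-P_\eta g_0$,

$$\begin{aligned}L^2(\xi_i^2+2\mathbb E_\eta\xi_i^2)&\le2g_0(\omega_i)^2+2(P_\eta g_0)^2+2\,\mathrm{Var}_\eta(g_0)\\&=2g_0(\omega_i)^2+2P_\eta(g_0^2)\\&\le2g_0(\omega_i)^2+2B\,P_0(g_0^2).\end{aligned}$$

So $\|Ag\|^2$ is at least the denominator in Lemma 2, which proves the claim.

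**All blocks.** Take $n$ independent blocks with maps $A_1,\dots,A_n$, and define

$$T=\|(A_1\otimes\dots\otimes A_n)G\|^2.$$

This statistic does not depend on $\eta$. The first part of (10) says that $\mathbb E_0[A^\top A]\preceq\mathrm{diag}(P_0)$. Tensor products preserve this order on positive semidefinite matrices, so $\mathbb E_0T\le\mathbb E_0G^2=1/\Lambda$.

Under an alternative $\eta$, let

$$T_j=\|(A_1\otimes\dots\otimes A_j\otimes P_\eta^{\otimes(n-j)})G\|^2,$$

so that $T_0\ge1$ and $T_n=T$. Condition on the first $j-1$ blocks. Let $g$ be the vector-valued function of the $j$th argument obtained by applying $A_1,\dots,A_{j-1}$ to the earlier arguments and $P_\eta$ to the later ones. Then $\|P_\eta g\|^2=T_{j-1}$ and $\|A_jg\|^2=T_j$. By the second part of (10), $1/T_j$ is a supermartingale. Hence $\mathbb E_\eta[1/T]\le1$.

**The test.** Take $n=n_c$, and let $T'$ be the product of four independent copies of $T$. This uses $4Ln_c$ examples. Reject when $T'\ge1/(\alpha\Lambda^4)$. Markov's inequality, applied to $T'$ and to $1/T'$, shows that the level is at most $\alpha$ and the Type II error is at most $1/(\alpha\Lambda^4)$. Finally, $\Lambda\ge9/(16\alpha)$ and $\alpha\le1/4$ give

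$$\frac1{\alpha\Lambda^4}\le\Big(\frac{16}9\Big)^4\alpha^3\le\alpha\le\beta.\qquad∎$$
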